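# Limits of the Implicit Bias of Discrepant Learning Rates for Double Over-parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Zhu, Qu and Ma showed that, for commuting measurements, gradient flow on a doubly over-parameterized loss minimizes a weighted sum of the nuclear norm and the $\ell_1$ norm, with the weight set by a ratio of learning rates. One may hope that a better network for the signal would remove the commutativity condition, or would handle other structures. This paper proves that no network built from the usual layers can do so with a guarantee that is uniform over the data. For every locally Lipschitz network definable in an o-minimal structure, and every non-polyhedral norm, there is a positive optimality gap that no initialization or choice of learning rates removes. Problems with at most two measurements witness the gap. The network need not be homogeneous, smooth, or equivalent to mirror descent. For nuclear and group norms and $C^2$ networks, the gap persists when the norm is replaced by an increasing function of it. The result is sharp: every polyhedral norm is attained, one measurement does not suffice, and a single smooth but non-definable network attains every norm.

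## 1 Introduction

Gradient descent on an *over-parameterized model* often selects a structured solution although the loss contains no regularizer. This *implicit bias* is understood in several basic cases, including sparse regression [3, 4] and matrix factorization with commuting measurements [2].

You et al. [1] brought the idea to the recovery of a structured signal $x_\star\in\mathbb R^d$ from *corrupted* measurements $y=Ax_\star+s_\star\in\mathbb R^m$, where $s_\star$ is sparse. The standard convex estimator solves

$$\min_x\ \mathcal L(x):=R(x)+\|y-Ax\|_1, \tag{1}$$

where $R$ promotes the structure and includes the regularization weight. Their method over-parameterizes both the signal and the corruption, and lets a ratio of learning rates play the role of the weight. We determine the norms $R$ for which this principle can give a guarantee that is uniform over the data.

**Robust recovery of low-rank matrices.** The parameterization in [1] is $X=UU^\top$ and $s=g\circ g-h\circ h$, with $(g,h)$ trained $\alpha$ times faster than $U$. For commuting measurement matrices, the small-initialization limit of the flow, when it exists, solves (1) with $R=\alpha\|\cdot\|_*$ on the positive semidefinite cone. The authors suggest that commutativity is inessential.

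Without outlier variables, Razin and Cohen [6] and Li, Luo and Lyu [5] showed that matrix factorization need not minimize the nuclear norm. Recent work on its trace bias still assumes commutativity [7]. These counterexamples concern particular networks, and leave open whether another network would succeed.

**Robust recovery with general networks.** You et al. also replace $UU^\top$ by a deep image prior [8], and they ask whether their framework extends to broader families of structures. There is reason for optimism. Li, Wang, Lee and Arora [9] used Nash's embedding theorem to write every mirror flow as gradient flow on some reparameterization.

In the other direction, Lie bracket conditions show that certain networks do not follow a mirror flow [9, 10]. Such conditions constrain whole trajectories, and they place no restriction on commuting parameterizations.

**Overview of results and contributions.** We prove a lower bound that applies to every *tame* network, a class that includes polynomial maps, ReLU networks and the network used in [1].

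- *Only polyhedral norms.* A tame network can solve (1) to arbitrary uniform accuracy only if $R$ is polyhedral. This excludes the nuclear norm, group norms, and $\ell_p$ norms with $1<p<\infty$.
- *No recalibration.* For nuclear and group norms, a tame $C^2$ network cannot realize $R^2$, or a similar increasing function of $R$, either.
- *Sharpness.* Every polyhedral norm is realized by a quadratic network. Without tameness, one smooth network realizes all norms.

| | Counterexamples [5, 6] | Bracket conditions [9, 10] | This paper |
|---|---|---|---|
| Networks covered | matrix factorizations | certain non-commuting ones | all tame ones |
| Object examined | final output | trajectory | final output |
| Property excluded | norm minimization | being a mirror flow | uniformly accurate solution of (1) |

The proof shows that an accurate network must have nearly singular Jacobians over every exposed ray of the unit ball, all within one small ball of parameters. We then apply a quantitative Sard argument of the kind developed by Yomdin [11] and by Kurdyka, Orro and Simon [12].

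## 2 Main Results and Formulation

### 2.1 A General Double Over-Parameterization Formulation

A *gauge* is a function $R(x)=\inf\{t>0:x\in t\mathcal B\}$, where $\mathcal B\subset\mathbb R^d$ is compact, convex and contains $0$. It is *polyhedral* if $\mathcal B$ is a polytope. Norms are gauges. So is the regularizer of [1], which equals $+\infty$ outside the positive semidefinite cone.

A *network* is a map $\phi:\mathbb R^N\to\mathbb R^d$. It is *tame* if it is locally Lipschitz and definable in an o-minimal expansion of the real field [13]. By Wilkie's theorem [14], this covers finite compositions of affine maps, products, ReLU, leaky ReLU, max pooling, sigmoid, softmax, and normalization with a positive stabilizing constant.

We consider the loss $\frac14\|r\|^2$, where $r=y-A\phi(\theta)-g\circ g+h\circ h$.

### 2.2 Measuring Algorithmic Regularization

A *setting* $\pi=(\theta_0,P,\alpha,\gamma)$ consists of an initial point, a positive semidefinite matrix of learning rates, and two positive scalars. It defines the flow

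$$\dot\theta\in P\,\partial\phi(\theta)^\top A^\top r,\qquad \dot g=\alpha\, r\circ g,\qquad \dot h=-\alpha\, r\circ h, \tag{2}$$

started at $(\theta_0,\gamma\mathbf 1,\gamma\mathbf 1)$. Here $\partial\phi$ is the Clarke Jacobian, which is the usual Jacobian for $C^1$ maps. The flow in [1] has $\phi(U)=UU^\top$ and $P=I/2$.

Every solution converges, as shown in Section 3. Write $x_\infty$ for the limit of $\phi(\theta)$, and define

$$\operatorname{gap}_m(\phi,\pi;R)=\sup\big(\mathcal L(x_\infty)-\min\mathcal L\big). \tag{3}$$

The supremum runs over problems $(A,y)$ with at most $m$ measurements and $\min\mathcal L\le1$, and over solutions of (2). For $C^2$ networks the solution is unique. A small gap means that one setting serves all these problems without further tuning.

### 2.3 Limits of Discrepant Learning Rates

Theorem 1 and Proposition 1 below give the following characterization.

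**Main result.** *Fix a gauge $R$ and $m\ge2$. There is a tame network with $\inf_\pi\operatorname{gap}_m(\phi,\pi;R)=0$ if and only if $R$ is polyhedral.*

**Intuitions.** A norm penalty creates a threshold. A measurement just below the critical strength must be treated as an outlier, and one just above it must be fitted. The output therefore stays near zero for a long time and then grows in a short burst. Neither stage moves the parameters far, so one small ball of parameters produces every exposed ray of $\mathcal B$.

Once the output lies on such a ray, a weak outlier must not be able to turn it away. The Jacobian is then nearly singular at the scale of the small ball. A tame map can be nearly singular along only boundedly many rays.

**Implications.** Commuting symmetric matrices see only the diagonal of $X$ in a common eigenbasis, where the nuclear norm acts as an $\ell_1$ norm. The theorem of [1] thus falls in the polyhedral case. Its uniform extension to all measurements fails for every fixed tame architecture. Likewise, a mixture $\sum_i\lambda_iR_i(x_i)$ with positive weights is attainable exactly when every $R_i$ is polyhedral.

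### 2.4 Extension to Increasing Functions of a Norm

The Euclidean norm is not polyhedral, but its square is realized by a linear network (Section 4). One might hope to rescue the nuclear norm in the same way.

For a linear map $T$, let $R_T(z)=\inf\{R(x):Tx=z\}$, which is the gauge of $T\mathcal B$. We say that $R$ *splits* if some $T:\mathbb R^d\to\mathbb R^2\times\mathbb R$ satisfies

$$R_T(z,t)=R_0(z)+t\qquad\text{for all }z\text{ and all }t\ge0, \tag{4}$$

with $R_0$ a non-polyhedral gauge.

For $n\ge3$, the nuclear norm on $n\times n$ matrices splits, with or without the semidefinite constraint. Take $TX=(X_{11}-X_{22},\,X_{12}+X_{21},\,X_{33})$ and $R_0=\|\cdot\|_2$. A sum of Euclidean norms over disjoint groups also splits if there are at least two groups and one has size at least two. Theorem 2 shows that the rescue fails in all these cases.

## 3 Lower Bounds for Gradient Flow Dynamics

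Put $\xi(t)=\int_0^t r$. Then $g\circ g-h\circ h=\sigma(\xi)$, where $\sigma(u)=2\gamma^2\sinh(2\alpha u)$ acts entrywise. Write $\theta=\theta_0+P^{1/2}w$, with $\dot w\in P^{1/2}\partial\phi^\top A^\top r$. The chain rule in Appendix A gives

$$\frac{d}{dt}\frac{\|r\|^2}{2}=-\|\dot w\|^2-\sum_i\sigma'(\xi_i)r_i^2\le-\|\dot w\|^2-\sigma'(0)\|r\|^2. \tag{5}$$

Thus $r$ decays exponentially, and the length of $w$ on $[t,t+1]$ is at most $\|r(t)\|$. Every solution is global and converges.

**Theorem 1.** *Let $\phi$ be a tame network and $R$ a non-polyhedral gauge. There is $\varepsilon_0>0$ such that $\operatorname{gap}_2(\phi,\pi;R)\ge\varepsilon_0$ for every setting $\pi$.*

**Theorem 2.** *Let $\phi$ be a tame $C^2$ network and $R$ a gauge that splits. Let $\omega$ be an increasing bijection of $[0,\infty]$ that is finite and $C^1$ on $(0,\infty)$, with $\omega'>0$. Then $\inf_\pi\operatorname{gap}_3(\phi,\pi;\omega\circ R)>0$.*

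The proofs are in Appendices B and C. We comment on the scope of the statements.

- Since $P$ may be singular, hyperparameters can be treated as frozen coordinates. One $\varepsilon_0$ therefore serves all polynomial networks of a given size and degree. It can decrease as the network grows, and we do not estimate its rate.
- The hard problem depends on the setting, and may contain a heavily weighted clean measurement. The theorems exclude uniform guarantees. They do not exclude convergence on each problem at a problem-dependent rate.
- The results concern solving (1) for general $A$. Recovery guarantees for a particular operator, or under a restricted isometry assumption, are a separate question.

## 4 Examples

These examples show that the hypotheses are needed. The first uses the entropy calculation familiar from [2, 4]. The second adapts the Nash embedding idea of [9].

Take $\gamma<1$ and $\alpha=\ell:=\log(1/\gamma)$, and put $\psi(s)=\int_0^s\sigma^{-1}$. From $\log 2u\le\operatorname{arsinh}u\le\log(1+2u)$ for $u>0$, we obtain

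$$\psi(s)\ge|s|-\frac1{2\ell}\quad(s\in\mathbb R),\qquad \psi(s)\le\Big(1+\frac1{2\ell}\Big)|s|\quad(|s|\le1). \tag{6}$$

At the limit of the flow, $\xi_i=\psi'\big((y-Ax_\infty)_i\big)$.

### 4.1 Polyhedral Regularizers

**Proposition 1.** *Let $\mathcal B=\operatorname{conv}\{0,p_1,\dots,p_N\}$ and $\phi(\theta)=\sum_j\theta_j^2p_j$. With $\theta_0=\gamma\mathbf 1$ and $P=(\ell/2)I$, we have $\operatorname{gap}_m\le(N+m+1)/(2\ell)$.*

*Proof.* The flow gives $z_j:=\theta_j^2=\gamma^2\exp(2\ell\langle p_j,A^\top\xi\rangle)$. Equivalently, $e'(z_j)=\langle p_j,A^\top\xi\rangle$ for $e(z)=z+(z\log z-z)/(2\ell)$. The limit therefore minimizes the convex function

$$\sum_je(z_j)+\sum_i\psi\Big(\big(y-A\textstyle\sum_jz_jp_j\big)_i\Big),\qquad z\ge0.$$

We have $e(z)\ge z-1/(2\ell)$ everywhere and $e(z)\le z$ on $[0,1]$. Also $R(x)=\min\{\sum z_j:x=\sum z_jp_j,\ z\ge0\}$. Compare with a minimizer of (1) and use (6). ∎

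**One measurement is not enough.** Let $R$ be the trace on the semidefinite cone, $\phi(U)=UU^\top$ and $U_0=\gamma I$. In the eigenbasis of a single symmetric measurement, the flow is that of Proposition 1. Deleting off-diagonal entries in this basis preserves the objective. Hence $\operatorname{gap}_1\le(n+2)/(2\ell)$.

### 4.2 A Universal Network That Is Not Tame

**Proposition 2.** *For each $d$ there is one $C^\infty$ network $\phi$ such that $\inf_\pi\operatorname{gap}_m(\phi,\pi;R)=0$ for every norm $R$ on $\mathbb R^d$ and every $m$.*

*Proof.* Convolve a norm $R$ with an even mollifier of radius $\delta$ and add $\delta\|x\|^2$. The result $\Phi$ is smooth and even. It satisfies $\Phi\ge R$ everywhere, $\Phi\le R+O(\delta)$ on $\mathcal B$, and $H:=\nabla^2\Phi\succeq2\delta I$.

By Nash's theorem [19], the metric $H-\delta I$ has a smooth isometric embedding $\iota_0$ into a Euclidean space whose dimension depends only on $d$. Put $\iota(x)=(\sqrt\delta\,x,\iota_0(x))$, so that $D\iota^\top D\iota=H$. For $\theta=(\sqrt\delta\,u,v)$, define

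$$\phi_\Phi(\theta)=u+H(u)^{-1}D\iota(u)^\top\big(\theta-\iota(u)\big).$$

Then $\phi_\Phi(\iota(x))=x$ and $D\phi_\Phi(\iota(x))=H^{-1}D\iota^\top$. With $P=I$ and $\theta_0=\iota(0)$, the flow is $\theta=\iota(x)$, where $\dot x=H^{-1}A^\top r$. So $\nabla\Phi(x)=A^\top\xi$, and $x_\infty$ minimizes $\Phi(x)+\sum_i\psi((y-Ax)_i)$. By (6), the gap is at most $O(\delta)+(m+1)/(2\ell)$.

Finally, enumerate as $\Phi_1,\Phi_2,\dots$ the functions obtained from rational $\delta$ and norms whose unit balls are rational polytopes. Set $\phi(t,\theta)=\sum_k\chi(t-k)\phi_{\Phi_k}(\theta)$, where $\chi$ is smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Initializing at $t=k$ selects the $k$th network. Every norm $R$ has a listed norm between $R$ and $(1+\delta)R$, which completes the proof. ∎

The same comparison shows that $\phi(\theta)=\theta$, with $\theta_0=0$ and $P=I/2$, realizes $\|x\|^2$ with gap at most $(m+1)/(2\ell)$. So Theorem 2 does not extend to all non-polyhedral norms.

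## 5 Conclusion

For tame networks, discrepant learning rates can uniformly replace the weight of a norm penalty exactly when the norm is polyhedral. To solve low-rank or group-sparse programs to arbitrary uniform accuracy, one must enlarge the network, restrict the measurements, or change the algorithm. The best rate at which the gap can decrease with network size is left open here, as is convergence on each fixed problem.

## Appendix A: Tools and a Normal Form for the Flow

We use four standard facts.

- **Definability** [13]. The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many intervals, counting points as intervals. Definable families of nonempty sets have definable selections. The curves in a definable family split into boundedly many points and open pieces, on each of which they are $C^1$ and monotone in every coordinate.
- **Chain rule** ([15], applied to each coordinate). If $\phi$ is tame and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}\phi(\theta)=J\dot\theta$ for all $J\in\partial\phi(\theta)$.
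- **Differential inclusions** [16]. An upper semicontinuous inclusion with nonempty compact convex values has local solutions. Locally uniform limits of equi-Lipschitz approximate solutions, with errors tending to zero, are solutions.
- **Convexity.** A compact convex set whose planar projections are all polygons is a polytope [17]. The exposed points of a compact convex set are dense in its extreme points [18, Theorem 18.6].

**Models.** Fix a tame network $\phi$. A *model* is a map $x(w)=T\phi(\theta_0+Qw)$ on a closed set $M\subset\mathbb R^N$ containing $0$, together with a Jacobian field $\mathcal J$. We allow two kinds:

1. $M=\mathbb R^N$ and $\mathcal J(w)=T\,\partial\phi(\theta_0+Qw)\,Q$.
2. The network is $C^2$, $M$ is a regular level set of $w\mapsto\langle e,\phi(\theta_0+Qw)\rangle$ for some vector $e$, and $\mathcal J(w)$ is $Dx(w)$ composed with the orthogonal projection onto the tangent space of $M$.

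The second kind is needed only for Theorem 2. A model is *planar* if its output lies in $\mathbb R^2$. The planar models of $\phi$ form one definable family, indexed by $T,\theta_0,Q,e$ and the kind.

Let $\Lambda(w)$ be the linear span of all pairs $(v,J^\top v)$ with $J\in\mathcal J(w)$. This is again a definable family. Along any absolutely continuous curve in $M$, the chain rule gives, almost everywhere,

$$\langle v,\dot x\rangle=\langle q,\dot w\rangle\qquad\text{for all }(v,q)\in\Lambda(w). \tag{7}$$

Write $f_a(w)=\langle a,x(w)\rangle$. Call $c$ a *regular value* of $f_a$ if $0\notin\mathcal J(w)^\top a$ whenever $f_a(w)=c$. All but finitely many values are regular. Otherwise definable selection would give a $C^1$ curve with $f_a(w(c))=c$ and $(a,0)\in\Lambda(w(c))$, contradicting (7).

**Normal form.** A *profile* is an odd $C^1$ function $\sigma$ that is convex on $[0,\infty)$, with $\sigma'(0)>0$ and $\sigma(1)=\frac12$. In particular,

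$$\sigma(u)\le u/2\quad(0\le u\le1),\qquad \sigma(u)\ge u/2\quad(u\ge1). \tag{8}$$

A model and a profile define the flow

$$\dot w\in\mathcal J(w)^\top A^\top r,\qquad \dot\xi=r=y-Ax(w)-\sigma(\xi),\qquad (w,\xi)(0)=0. \tag{9}$$

It satisfies (5), and we define its gap as in (3). To put (2) in this form, choose $t_0$ with $2\gamma^2\sinh(2\alpha t_0)=\frac12$. Divide time and $\xi$ by $t_0$, and take $Q=(t_0P)^{1/2}$.

**One measurement.** An *ascent curve* for $a$ is a maximal solution of $w'(u)\in\mathcal J(w)^\top a$ with $w(0)=0$. Along it, $F(u)=f_a(w(u))$ satisfies $F'=\|w'\|^2$. Its length on $[u_1,u_2]$ is therefore at most

$$\sqrt{(u_2-u_1)\,(F(u_2)-F(u_1))}. \tag{10}$$

So either the curve exists for all $u\ge0$, or $F\to\infty$ at the end of its domain.

Consider the single measurement vector $ka$, with $k>0$ and observation $y>kF(0)$. We denote this problem by $(ka,y)$. Solving $\dot\xi=y-kF(k\xi)-\sigma(\xi)$ turns any ascent curve into a solution $w(k\xi(t))$ of (9). This solution ends at the unique $\xi_\infty>0$ with

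$$kF(k\xi_\infty)+\sigma(\xi_\infty)=y. \tag{11}$$

## Appendix B: Proof of Theorem 1

We prove the following planar statement.

**Proposition 3.** *Let $\phi$ be tame and let $R$ be a non-polyhedral gauge on $\mathbb R^2$. There is $\varepsilon_0>0$ such that every planar model of $\phi$, with every profile, has $\operatorname{gap}_2\ge\varepsilon_0$.*

*Proof of Theorem 1.* Choose $T:\mathbb R^d\to\mathbb R^2$ such that $T\mathcal B$ is not a polygon. A planar problem $(A,y)$ for $R_T$ and the problem $(AT,y)$ for $R$ have the same optimal value. Moreover $R_T(Tx)\le R(x)$. The gap of any setting is thus at least the gap of the corresponding planar model. Apply Proposition 3. ∎

*Proof of Proposition 3.* For a planar model, define the set of near-critical values

$$\Sigma(\rho,G)=\{x(w):w\in M,\ \|w\|\le\rho,\ \exists(v,q)\in\Lambda(w)\text{ with }\|v\|=1,\ \|q\|\le G\}.$$

Let $\Sigma^\delta=\Sigma+[-\delta,\delta]^2$, and let $C$ be the integer from Lemma 1 below.

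Since $\mathcal B$ is not a polygon, it has infinitely many nonzero exposed points. They lie on distinct rays because $0\in\mathcal B$. After a reflection, we can choose $C+1$ of them, $x_0,\dots,x_C$, in the open upper half-plane. Write their rays as $\{(s_jt,t):t>0\}$ and put $\Delta=\min_{i\ne j}|s_i-s_j|>0$.

Choose $h>0$ so small that, for $t\in[h,2h]$, each point $(s_jt,t)$ lies in $[-\frac12,\frac12]^2$ and equals $cx_j$ with $c\le\frac14$. These coefficients $c$ are bounded away from zero.

Apply Lemma 4 to the $C+1$ points, and let $\beta$ be the least of their constants. Fix $\delta\in(0,1]$ with

$$C(6/\beta+1)\delta<h^2\Delta. \tag{12}$$

Then fix $\tau$, and after it $\varepsilon$, small enough for that lemma. Require also that $\sqrt\varepsilon$ be less than all the coefficients $c$ above. None of these choices depends on the model or the profile.

Suppose that a model has gap at most $\varepsilon$. Put $\rho=3\sqrt{\tau\delta}$ and $G=2\beta^{-1}\sqrt{\delta/\tau}$, so that $\rho G=6\delta/\beta$. By Lemma 4, for all but finitely many $t\in[h,2h]$, all $C+1$ points $(s_jt,t)$ lie in $\Sigma^\delta$.

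By Lemma 1(a), two of these points lie in the same interval of the horizontal slice of $\Sigma^\delta$. That slice has length at least $h\Delta$ inside the square. Hence $\Sigma^\delta$ has area at least $h^2\Delta$ there. This contradicts Lemma 1(b) and (12). ∎

**Lemma 1 (near-critical values).** *There is an integer $C$, depending only on $\phi$, such that for every planar model, all $\rho,G>0$ and all $\delta\in(0,1]$:*

*(a) $\Sigma^\delta$ meets each horizontal line in at most $C$ intervals;*

*(b) the area of $\Sigma^\delta\cap[-\frac12,\frac12]^2$ is at most $C(\rho G+\delta)$.*

*Proof.* All sets below belong to definable families, so their horizontal and vertical slices have boundedly many intervals. This gives (a).

Write $\Sigma=\Sigma_1\cup\Sigma_2$, where $\Sigma_i$ has the added requirement $|v_i|\ge\frac12$. On the slice of $\Sigma_1$ at height $t$, definably select a witness $w(u)$ with $x(w(u))=(u,t)$. Split it into boundedly many $C^1$ pieces with monotone coordinates. Each piece has length at most $2N\rho$.

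For almost every $u$, (7) gives
$$\tfrac12\le|v_1|=|\langle q,w'(u)\rangle|\le G\|w'(u)\|.$$
Each piece thus covers a $u$-interval of length at most $4N\rho G$. So every horizontal slice of $\Sigma_1$ has measure $O(\rho G)$.

Thickening horizontally by $\delta$ adds $O(\delta)$ to each horizontal slice. The resulting set has area $O(\rho G+\delta)$ in $[-\frac32,\frac32]^2$. Thickening that part vertically adds $O(\delta)$ to each vertical slice. This proves the bound for $\Sigma_1$. Exchange the axes for $\Sigma_2$. ∎

**Lemma 2 (a heavy measurement becomes a constraint).** *Fix a model of any output dimension and a profile. Let $c>f_a(0)$ be a regular value of $f_a$ that every ascent curve for $a$ reaches. Append the measurement $(Ka,Kc)$ to a fixed problem $(A,y)$, and take a solution of (9) for each $K$.*

*Along a subsequence $K\to\infty$, their outputs converge to $x(w(\infty))$, where $(w,\xi)$ is a convergent Lipschitz curve with these properties:*

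- *$w(0)$ is the first point at level $c$ on an ascent curve, $\xi(0)=0$, and $f_a(w(t))=c$ for all $t$;*
- *$\dot\xi=r:=y-Ax(w)-\sigma(\xi)$, and $r(\infty)=0$;*
- *for almost every $t$ there is a scalar $\mu$ with $(A^\top r+\mu a,\ \dot w)\in\Lambda(w)$.*

*Proof.* Constants may depend on everything except $K$. Let $r_0=K(c-f_a)-\sigma(\xi_0)$ be the added residual and put $\mu=Kr_0$. Almost everywhere, $\dot w=J^\top(\mu a+A^\top r)$ for some $J\in\mathcal J(w)$.

*Step 1: reaching the level set.* Use the fast time $\hat t=K^2t$. By (5), all residuals are $O(K)$ and $\int\|dw/d\hat t\|^2\,d\hat t=O(1)$. On bounded $\hat t$-intervals, $w$ is therefore bounded, $(\xi_0,\xi)=O(1/K)$, and

$$dw/d\hat t=(c-f_a)J^\top a+o(1).$$

A subsequence converges locally uniformly to a solution of $dw/d\hat t\in(c-f_a)\mathcal J^\top a$.

Along this solution, $c-f_a$ stays positive and is nonincreasing. In the variable $u=\int(c-f_a)\,d\hat t$, the solution is an initial part of an ascent curve. That curve reaches $c$ at a finite $u$, so the integral is bounded and $f_a\to c$. The solution thus converges to the first point $w_c$ of the curve at level $c$.

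A diagonal choice gives times $t_K\to0$ at which $w\to w_c$, $(\xi_0,\xi)\to0$ and $\mu=o(K^2)$.

*Step 2: bounding the multiplier.* With $p=J^\top a$, we have

$$\dot\mu=-\big(K^2\|p\|^2+\sigma'(\xi_0)\big)\mu-K^2\langle p,J^\top A^\top r\rangle.$$

While $(w,\xi)$ is bounded and $\|p\|\ge\kappa>0$, it follows that

$$|\mu(t)|\le|\mu(t')|\,e^{-\kappa^2K^2(t-t')}+O(1)\qquad(t\ge t'). \tag{13}$$

Since $c$ is regular, this applies near $(w_c,0)$. With $t'=t_K$, the right side has integral $o(1)$ over $[t_K,t_K+1/K]$. So $w$, $\xi$ and $\xi_0$ move by $o(1)$ on this interval, and the trajectory stays in that neighborhood. At the end of the interval $\mu=O(1)$, and all residuals are $O(1)$.

*Step 3: passing to the limit.* Restart the clock at $t_K+1/K$. By (5), the curves $(w,\xi_0,\xi)$ are now bounded and converge exponentially, uniformly in $K$. Hence $c-f_a=(r_0+\sigma(\xi_0))/K\to0$ uniformly in time.

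By compactness and the regularity of $c$, the norm $\|p\|$ is bounded below for large $K$. Then (13) keeps $|\mu|\le C'$ for all time, so the curves are equi-Lipschitz. A subsequence converges uniformly on $[0,\infty]$. Its limit satisfies

$$\dot w\in\operatorname{conv}\{J^\top(A^\top r+\mu a):J\in\mathcal J(w),\ |\mu|\le C'\}.$$

This gives the third property, because $\Lambda(w)$ is a linear space. The other two pass directly to the limit. ∎

For the last two lemmas, fix a gauge $R$ on $\mathbb R^2$ and a nonzero exposed point $x_*$ of $\mathcal B$. Choose $a$ with $\langle a,x_*\rangle=1>\langle a,x\rangle$ for all $x\in\mathcal B\setminus\{x_*\}$. Then $\langle a,x\rangle\le R(x)$, with equality only on the ray through $x_*$.

**Lemma 3 (ascent curves are short).** *Let $\varepsilon>0$ be small enough in terms of $R$ and $a$, and suppose that a planar model has $\operatorname{gap}_1\le\varepsilon$. Every ascent curve for $a$ reaches every level $c\in(\sqrt\varepsilon,\frac14]$. Its first point $w_c$ at that level satisfies*

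$$\|w_c\|\le3\varepsilon^{1/4},\qquad R(x(w_c))\le c+\varepsilon.$$

*Proof.* Put $\eta=\sqrt\varepsilon\le\frac1{10}$. The problem $A=0$, $y=0$ gives $R(x(0))\le\varepsilon$. So $|F(0)|\le\eta$ when $\varepsilon$ is small. We test the curve on three problems, using (11) and writing $s=\sigma(\xi_\infty)$.

*Below the threshold.* Take $k=1-\eta$ and $y=\frac12$. Then $\min\mathcal L\le\mathcal L(0)=\frac12$. At the endpoint,
$$\mathcal L\ge F+s=\tfrac12+\eta F.$$
Thus $F\le\eta$ and $s\ge\frac12-\eta$. By (8), $\xi_\infty\ge1-2\eta$. Hence $F(u)\le\eta$ for $u\le1-3\eta$.

*Above the threshold.* Take $k=1+\eta$ and $y=\frac12$. The point $x_*/(2k)$ has objective $1/(2k)$. At the endpoint,
$$\mathcal L\ge F+s=\frac1{2k}+\frac{\eta s}{k}.$$
Thus $s\le k\eta$. This gives $\xi_\infty\le1$ and $F=(\frac12-s)/k>\frac14$. So $F$ reaches $\frac14$ by $u=1+\eta$.

Apply (10) before and after $u=1-3\eta$. The length up to level $\frac14$ is at most
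$$\sqrt{2\eta}+\sqrt{4\eta(\tfrac14+\eta)}\le3\sqrt\eta.$$

*At level $c$.* The problem $(Ka,Kc)$ has $\min\mathcal L\le c$. Its endpoint $u_K$ satisfies $F(u_K)=c-\sigma(u_K/K)/K$. So $u_K$ precedes the first hitting time of $c$, and tends to it as $K\to\infty$. Since $R(x(w(u_K)))\le c+\varepsilon$, lower semicontinuity completes the proof. ∎

**Lemma 4 (exposed rays are nearly critical).** *There is $\beta>0$ with the following property. Fix $\delta\in(0,1]$, then a sufficiently small $\tau>0$, then a sufficiently small $\varepsilon>0$. The thresholds do not depend on the model or the profile. If a planar model has $\operatorname{gap}_2\le\varepsilon$, then for all but finitely many $c\in(\sqrt\varepsilon,\frac14]$,*

$$\operatorname{dist}\Big(cx_*,\ \Sigma\big(3\sqrt{\tau\delta},\ 2\beta^{-1}\sqrt{\delta/\tau}\big)\Big)\le\delta.$$

*Proof.* Let $b$ be a unit vector orthogonal to $x_*$, and put $\beta=\operatorname{dist}(b,\mathbb Ra)>0$. For all sufficiently small $\tau\le\frac14$ and all $c\in[0,\frac14]$,

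$$\langle a,x\rangle=c\ \text{ and }\ R(x)-\tau\|x\|\le c+\tau\quad\Longrightarrow\quad\|x-cx_*\|\le\delta. \tag{14}$$

Indeed, $R$ dominates a positive multiple of $\|\cdot\|$, so such points are bounded. Any limit as $\tau\to0$ satisfies $R(x)\le\langle a,x\rangle=c$, and hence equals $cx_*$.

Take $\varepsilon\le\tau$ small enough for Lemma 3, with $3\varepsilon^{1/4}\le\sqrt{\tau\delta}$. Let $c\in(\sqrt\varepsilon,\frac14]$ be a regular value of $f_a$. Consider the two measurements

$$(Ka,\ Kc)\qquad\text{and}\qquad(\tau b,\ \tfrac12).$$

For the signal $cx_*$, the first is clean and the second is corrupted by $\frac12$. In particular $\min\mathcal L\le c+\frac12\le1$. Let $(w,\xi)$ be the limit curve from Lemma 2, and write $x_t=x(w(t))$. We have $\langle a,x_t\rangle=c$ throughout.

*The output barely moves.* Lemma 3 gives $R(x_0)\le c+\varepsilon$. The gap assumption and lower semicontinuity give

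$$R(x_\infty)+\big|\tfrac12-\tau\langle b,x_\infty\rangle\big|\le c+\tfrac12+\varepsilon.$$

By (14), both $x_0$ and $x_\infty$ are within $\delta$ of $cx_*$. In particular, the scalar residual $r=\frac12-\tau f_b-\sigma(\xi)$ is initially positive.

Since $f_a$ is constant, (7) gives

$$\|\dot w\|^2=\tau r\dot f_b,\qquad r\dot r=-\|\dot w\|^2-\sigma'(\xi)r^2. \tag{15}$$

So $r$ remains nonnegative, the curve stops if $r$ reaches zero, and $f_b$ is nondecreasing. On the line $\langle a,x\rangle=c$, the function $\langle b,x\rangle$ is an affine coordinate. Every $x_t$ therefore lies between $x_0$ and $x_\infty$, and is within $\delta$ of $cx_*$.

*The parameters barely move.* We have $\sigma(\xi(\infty))=\frac12-\tau\langle b,x_\infty\rangle\in[\frac14,\frac34]$. Integrating over the times at which $r>0$, we obtain from (8) and (15)

$$\frac12\le\int r\,dt\le\frac32,\qquad \int\frac{\|\dot w\|^2}{r}\,dt\le2\tau\delta. \tag{16}$$

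By Cauchy–Schwarz, the curve has length at most $\sqrt{3\tau\delta}$. Lemma 3 gives $\|w(0)\|\le\sqrt{\tau\delta}$. Hence $\|w(t)\|\le3\sqrt{\tau\delta}$ throughout.

*Some point is nearly critical.* By (16), $\|\dot w/r\|^2\le4\tau\delta$ on a set of times of positive measure. At almost every such time,

$$\big(\tau b+(\mu/r)a,\ \dot w/r\big)\in\Lambda(w).$$

The first component has norm at least $\tau\beta$. After we normalize it to a unit vector, the second has norm at most $2\beta^{-1}\sqrt{\delta/\tau}$. So $x_t$ belongs to the stated set $\Sigma$. ∎

## Appendix C: Proof of Theorem 2

Suppose that a sequence of settings has gaps at most $\varepsilon_j$, where $0<\varepsilon_j\to0$. Use the map $T$ from (4) to obtain models of the first kind with outputs $(z,t)\in\mathbb R^2\times\mathbb R$. As in Appendix B, their gaps for $\omega\circ R_T$ are at most $\varepsilon_j$.

Let $a=(0,0,1)$. Each model has finitely many non-regular values of $f_a$. We can therefore choose $c>0$ that is regular for all of them and satisfies $\omega(2c)\le1$.

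**Restricting to a hypersurface.** The zero problem shows that $x(0)\to0$, so $f_a(0)<c$ for large $j$. The problem $(Ka,2Kc)$ has optimal value at most $1$. Its output thus satisfies $|f_a-2c|\le(1+\varepsilon_j)/K$. Taking $K$ large in (11) shows that the unique ascent curve for $a$ reaches level $c$. Let $w_c$ be its first point there.

Let $(A,y)$ be a problem in the variable $z$ with at most two measurements. Append $(Ka,Kc)$ and apply Lemma 2. Since the network is $C^2$, the limit curve satisfies $\dot w=Dz^\top A^\top r+\mu\nabla f_a$ and stays on $M=\{f_a=c\}$. So $\dot w$ is the tangential projection of $Dz^\top A^\top r$.

This is the unique solution of (9) for a model of the second kind on $M$, with its origin moved to $w_c$. That model does not depend on $(A,y)$.

**Rescaling.** Put $\eta=\sqrt{\varepsilon_j}$, $\tilde z=z/\eta$, $y=\eta\tilde y$ and $\tilde R=\omega'(c)R_0$. With $\tilde\xi=\xi/\eta$, the flow for $(A,\tilde y)$ has the form (9), with scalar learning rate $\eta^2$ and outlier function $\sigma(\eta\,\cdot)/\eta$. Rescaling time and $w$ as in Appendix A gives a planar model of the second kind with a profile.

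Let $\tilde{\mathcal L}(\tilde z)=\tilde R(\tilde z)+\|\tilde y-A\tilde z\|_1$. Suppose that a minimizer $\tilde z_*$ has value at most $1$. The problem with the appended measurement then has optimal value at most $\omega(c)+O(\eta)$, which is at most $1$ for large $j$. Apply the gap bound, discard the nonnegative term of the heavy measurement, and let $K\to\infty$. By lower semicontinuity and (4),

$$\omega\big(c+\eta R_0(\tilde z_\infty)\big)+\eta\|\tilde y-A\tilde z_\infty\|_1\le\omega\big(c+\eta R_0(\tilde z_*)\big)+\eta\|\tilde y-A\tilde z_*\|_1+\eta^2.$$

The right side is $\omega(c)+O(\eta)$. Since $\omega$ is increasing and $\omega'(c)>0$, it follows that $R_0(\tilde z_\infty)=O(1)$. Expand both sides at $c$ and divide by $\eta$ to obtain

$$\tilde{\mathcal L}(\tilde z_\infty)\le\tilde{\mathcal L}(\tilde z_*)+o(1),$$

uniformly over the problems considered.

We have found planar models of $\phi$ whose two-measurement gaps for the fixed non-polyhedral gauge $\tilde R$ tend to zero. This contradicts Proposition 3. ∎
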